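# A Continuum of Universal Rates Under the Bernstein Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bernstein condition is a standard route to fast rates in statistical learning. It includes the Massart and Tsybakov noise models, and it does not require the concept class to approximate the Bayes classifier. Avital, Efremenko & Hanneke (2026) showed that five optimal universal rates occur under Massart noise. They conjectured that, under the Bernstein condition, the intermediate universal rates again follow the uniform ones. We settle this conjecture. For Bernstein exponent $\alpha$, every class with an infinite Littlestone tree and no infinite VCL tree is learnable at rate $(\log n/n)^{1/(2-\alpha)}$, and no faster than $n^{-1/(2-\alpha)}$. If $\alpha=1$ or the VC dimension is finite, star trees decide which of the two is optimal. For every $\alpha<1$, however, the conjecture fails: each rate $(\log^\theta n/n)^{1/(2-\alpha)}$ with $\theta\in[0,1]$ is optimal for some class. The general upper bounds rest on a structure theorem that replaces the partial concept classes of universal learning by total VC classes.

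## 1. Introduction

Universal learning (Bousquet et al., 2021) asks how fast the error of a learner can decrease when the distribution is fixed and the sample grows. For binary classification, the answers have a common form: finitely many rates occur, and infinite trees shattered by the concept class determine which one applies. There are three rates in the realizable setting, four in the agnostic setting (Hanneke & Moran, 2026), and five under Massart noise (Avital et al., 2026).

In the uniform theory, the range between the realizable and agnostic rates is described by the Bernstein condition with exponent $\alpha\in(0,1]$. It gives the rate $(\log n/n)^{1/(2-\alpha)}$ for finite VC dimension, and $n^{-1/(2-\alpha)}$ for finite star number. Avital et al. (2026, Section 5) ask whether the intermediate universal rates reproduce this behavior, and conjecture that they do.

The difficulty is that the Bernstein condition is a property of the distribution and the class together. Universal learners usually pass to auxiliary partial concept classes, which need not inherit it. Lower bounds usually consider only the concepts along a tree, whereas the condition must hold for all other concepts too. We show that the first obstacle can always be removed, and that the second creates new rates. Our contributions are the following.

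1. We determine the universal rate of every intermediate class up to a logarithmic factor. We determine it exactly if $\alpha=1$, if the VC dimension is finite, or if there is no infinite star tree.
2. For every $\alpha<1$ we construct a continuum of distinct optimal rates, which refutes the conjecture.
3. On countable domains we prove a corrected form of the conjecture: the achievable universal rates are the uniform rates of countable decompositions of the closure of the class.

### 1.1. Background and Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a concept class and $P$ a distribution on $\mathcal X\times\{0,1\}$. Write $er_P(h)=P(h(X)\ne Y)$. Relative to a classifier $f$ that will be clear from the context, put
$$d_P(h)=P(h(X)\ne f(X)),\qquad \Delta_P(h)=er_P(h)-er_P(f).$$
A sample $S$ in a subscript stands for its empirical distribution.

**Definition 1** (Bernstein condition). *Let $\alpha\in(0,1]$ and $B\ge1$. We call $P$ a $(B,\alpha)$-Bernstein distribution for $\mathcal H$ if some Borel classifier $f$, the target, satisfies*

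- $\inf_{h\in\mathcal H}d_P(h)=0$,
- $\Delta_P(h)\ge (d_P(h)/B)^{1/\alpha}$ *for every $h\in\mathcal H$.*

*We call $P$ an $\alpha$-Bernstein distribution if this holds for some $B$.*

The target need not be a Bayes classifier. The strong Massart condition of Avital et al. (2026) implies Definition 1 for every $\alpha$.

**Definition 2** (Excess error). *For a learner $\hat h_n$ trained on $n$ independent examples from $P$, let*
$$\mathcal E(n,P)=\mathbb E[er_P(\hat h_n)]-\inf_{h\in\mathcal H}er_P(h)=\mathbb E[\Delta_P(\hat h_n)].$$

**Closures and Version Spaces** Give $\{0,1\}^{\mathcal X}$ the product topology, which is compact, and let $\overline{\mathcal H}$ be the closure of $\mathcal H$. For a class $G$ and a finite labeled sample $\sigma$, the version space $G_\sigma$ consists of the members of $G$ consistent with $\sigma$. We say that $G$ *realizes* $\sigma$ if $G_\sigma\neq\emptyset$, and write $\Sigma(G)$ for the set of such samples. Note that $\Sigma(\overline{\mathcal H})=\Sigma(\mathcal H)$. Concatenation of samples is written $\sigma\tau$.

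**Measurability Assumptions and Additional Notation** We make the usual assumption that $\mathcal X$ is Polish and $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$, with $\Theta$ Polish and $h$ Borel. Learners are universally measurable, and may be improper and randomized. Logarithms are natural, and $\mathrm{Log}\,x=\max\{1,\log x\}$. For a nondecreasing function $\lambda\ge1$, set
$$R_\lambda(n)=\left(\frac{\lambda(n)}{n}\right)^{1/(2-\alpha)}.$$
The two uniform rates are $R_1$ and $R_{\mathrm{Log}}$. The star number $\mathfrak s$ and the three kinds of trees are defined in Appendix A.

### 1.2. Related Work

**The Bernstein Condition** Fast rates under margin conditions go back to Mammen & Tsybakov (1999) and Tsybakov (2004). Bernstein classes were named by Bartlett & Mendelson (2006). The uniform bound $R_{\mathrm{Log}}$ follows from the localization of Massart & Nédélec (2006). Giné & Koltchinskii (2006) replaced the logarithm by the logarithm of a capacity function, which Hanneke & Yang (2015) bounded by the star number. Lower bounds on stars are due to Raginsky & Rakhlin (2011) and Hanneke (2016). For the more restrictive Tsybakov noise model, Hanneke, Wang & Xu (2026) recently found the optimal uniform rate. All these upper bounds for VC classes give nothing when the VC dimension is infinite.

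**Universal Learning** Lower bounds for a fixed distribution were studied by Antos & Lugosi (1998). Bousquet et al. (2021) developed the general theory using ordinal values of games, and Hanneke et al. (2024) introduced star trees. For a general class with no infinite VCL tree, the best previous bound we know under Definition 1 is the agnostic rate $o(n^{-1/2})$ of Hanneke & Moran (2026). Avital et al. (2026) obtained the rates $1/n$ and $\log n/n$ in the special case of Massart noise. From these last two works we borrow the enumeration of all labelings of a batch, the validation of the batch size, and transductive empirical risk minimization.

## 2. Main Results

**Universal Rates under the Bernstein Condition** We use the standard notion of an optimal rate.

**Definition 3.** *Fix $\alpha$.*

- *$\mathcal H$ is learnable at rate $R$ if some learner has, for each $\alpha$-Bernstein $P$, constants $C,c>0$ with $\mathcal E(n,P)\le CR(cn)$ for all $n$.*
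- *$\mathcal H$ is not learnable faster than $R$ if each learner has an $\alpha$-Bernstein $P$ and $C,c>0$ with $\mathcal E(n,P)\ge CR(cn)$ infinitely often.*
- *$R$ is optimal if both statements hold. Arbitrarily slow rates are required if the second holds for every $R\to0$.*

The optimal rate is $e^{-o(n)}$ if each rate $e^{-T(n)}$ with $T(n)=o(n)$ is achievable, while each learner is infinitely often no faster than one such rate on some $\alpha$-Bernstein distribution.

**Theorem 1.** *Let $|\mathcal H|\ge2$ and $\alpha\in(0,1]$.*

1. *If $\mathcal H$ is finite, its optimal rate is $e^{-n}$.*
2. *If $\mathcal H$ is infinite and has no infinite Littlestone tree, its optimal rate is $e^{-o(n)}$.*
3. *If $\mathcal H$ has an infinite Littlestone tree and no infinite star tree, its optimal rate is $n^{-1/(2-\alpha)}$.*
4. *If $\mathcal H$ has an infinite star tree and no infinite VCL tree, it is learnable at rate $(\mathrm{Log}\,n/n)^{1/(2-\alpha)}$ and not faster than $n^{-1/(2-\alpha)}$. The former rate is optimal if $\alpha=1$ or $\mathrm{VC}(\mathcal H)<\infty$.*
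5. *If $\mathcal H$ has an infinite VCL tree, it requires arbitrarily slow rates.*

*The learners in items 3 and 4 depend on neither $\alpha$ nor $B$. The lower bounds in these items hold with $B=5$ and a Bayes-optimal target.*

Items 1, 2 and 5 are known. Their upper bounds hold for all distributions (Hanneke & Moran, 2026), and their lower bounds hold under Massart noise (Avital et al., 2026, Theorem 3). We prove items 3 and 4.

**A Continuum of Rates** The gap in item 4 cannot be closed, because every regular rate inside it occurs.

**Theorem 2.** *Let $\alpha<1$ and $\lambda(1)=1$, and suppose that $\lambda(n)$ and $\mathrm{Log}(n)/\lambda(n)$ are both nondecreasing. There is a class on $\mathbb N$, with an infinite star tree and no infinite VCL tree, whose optimal rate is $R_\lambda$.*

*In particular, there are such classes $\mathcal H^\theta$, $\theta\in[0,1]$, with optimal rates $(\mathrm{Log}^\theta n/n)^{1/(2-\alpha)}$. They can be chosen so that $\mathcal H^\theta\supseteq\mathcal H^{\theta'}$ whenever $\theta\le\theta'$.*

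The larger classes in this chain have strictly faster rates. Shattering a tree is preserved when concepts are added, so no further kind of shattered tree can be the exact obstruction to the rates with $\theta<1$.

**Universal Rates as Piecewise Uniform Rates** The connection to uniform rates survives in the following form. Let $\mathcal X$ be countable and fix $B$ and $\alpha$. For a closed $K\subseteq\overline{\mathcal H}$, let $\mathcal P(K)$ be the set of pairs $(f,P)$ such that $f\in K$ is a Bayes classifier for $P$, and $P$ is $(B,\alpha)$-Bernstein *for the whole class $\mathcal H$* with target $f$. Say that $K$ has *uniform rate $R$* if some learner satisfies
$$\sup_{(f,P)\in\mathcal P(K)}\mathcal E(n,P)=O(R(n)).$$

**Theorem 3.** *Let $\mathcal X$ be countable, $\alpha<1$ and $B>1$, and suppose that $\mathcal H$ has no infinite VCL tree. Let $R>0$ be nonincreasing with $R(n)=O(R(2n))$. The following are equivalent:*

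- *Some learner has $\mathcal E(n,P)\le C_PR(n)$ for every $(B,\alpha)$-Bernstein $P$ and all $n$.*
- *$\overline{\mathcal H}$ is a countable union of closed classes of uniform rate $R$.*

The form of this criterion recalls the theory of nonuniform learnability (Benedek & Itai, 1994).

## 3. Total Subclasses and the Learning Algorithm

Under Massart noise, every classifier with small excess error is close to the target, so an auxiliary partial class does no harm. Definition 1 gives this guarantee only for members of $\mathcal H$. When the VC dimension is infinite, the behavior of such a member on the sample may say little about its true error.

We therefore look for *total* VC classes inside $\overline{\mathcal H}$. A labeling realized by such a class extends within the class to any larger finite set, and on that set it still agrees with a member of $\mathcal H$. This lets us transfer the Bernstein condition however slowly $\mathcal H$ satisfies uniform convergence.

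**Theorem 4** (Structure theorem). *Suppose that $\mathcal H$ has no infinite VCL tree and $\kappa=\mathrm{VC}$, or that it has no infinite star tree and $\kappa=\mathfrak s$. There are closed classes $K(\sigma)\subseteq\overline{\mathcal H}$, indexed by finite samples, with the following properties.*

1. *Each $\kappa(K(\sigma))$ is finite.*
2. *Suppose that $\mathcal H$ realizes every prefix $z_{\le b}$ of an infinite labeled sequence. Then, from some $b$ on, the classes $K(z_{\le b})$ are nonincreasing, and each realizes every prefix of the sequence.*
3. *The relation $\tau\in\Sigma(K(\sigma))$ and the map $\sigma\mapsto\kappa(K(\sigma))$ are universally measurable.*

The proof, in Appendix B, is a Cantor–Bendixson derivation. It repeatedly removes the concepts that lie in a version space of finite dimension.

Our algorithm takes a *list*: a sequence of classes $K_b\subseteq\overline{\mathcal H}$ with $\mathrm{VC}(K_b)\le5b$, where $K_b$ may depend measurably on $b$ unlabeled examples $U_1,\dots,U_b$. For Theorem 1 the list is
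$$K_b=\bigcup\{K(\sigma):\ \sigma\text{ is a labeling of }U_1,\dots,U_b\text{ and }\kappa(K(\sigma))\le b\}.\tag{1}$$

**Algorithm 1** Learning from a list

**Input:** A list, $N$ examples, and a test point $X$. Set $n=\lfloor N/4\rfloor$ and $s=\lfloor\sqrt n\rfloor$.

**Part I: Selecting classes.** For $i=1,\dots,s$, perform the following run on $2s$ fresh examples.

1. Use $s$ of them, without labels, to form $K_b$ for $b\le s^{1/4}$.
2. Let $e_b$ be the least empirical error of $K_b$ on the other $s$, with $e_b=\infty$ if $K_b=\emptyset$.
3. Let $\hat b$ be the least $b$ with $e_b\le\min_{b'}e_{b'}+s^{-1/4}$, and set $\hat K^i=K_{\hat b}$.

**Part II: Predicting.** Take $n$ fresh examples $S$ and $n-1$ further points.

4. Call a labeling of these points together with $X$ *admissible* if more than half of the classes $\hat K^i$ realize it.
5. Let $\hat g$ be an admissible labeling with least error on $S$. Break ties lexicographically, using a fixed Borel order on $\mathcal X$. If none is admissible, set $\hat g\equiv0$.
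6. Return $\hat g(X)$.

The analysis appears in Appendix C.

## 4. Lower Bounds and Intermediate Rates

The logarithm in a lower bound comes from searching for one flipped label among $k$ noisy points. When $\alpha<1$, a concept that flips many of those points can violate the Bernstein condition. We penalize such concepts with additional noiseless points.

**Definition 4** (Guarded star). *A guarded star of size $k$ is a labeling of $2k$ distinct points, divided into $k$ petals and $k$ guards. Its leaves are the $k$ labelings obtained by flipping one petal. It has spread at most $m$ if every $h\in\mathcal H$ flips at most $m$ more petals than guards.*

A guarded star of spread at most $m$ forces excess error of order
$$\left(\frac{\log k}{m^{1-\alpha}\,n}\right)^{1/(2-\alpha)}$$
at a sample size $n$ polynomial in $k$. The spread is irrelevant when $\alpha=1$. For a VC class, Ramsey's theorem supplies guarded stars of bounded spread. These observations give the logarithmic lower bounds of Theorem 1 (Appendix D).

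For Theorem 2 we prescribe the spread. Arrange $\{0,1,2,\dots\}$ as a tree with root $0$, in which the children of $u$ are $2^u,3\cdot2^u,5\cdot2^u,\dots$ from left to right. Descendants are larger than their ancestors. Take $\mathcal X=\{1,2,\dots\}$, and order the infinite branches from left to right. Each $x\in\mathcal X$ divides the branches into four consecutive, possibly empty, intervals:

- $I_1(x)$, the branches to the left of the parent of $x$;
- $I_2(x)$, those through a left sibling of $x$;
- $I_3(x)$, those through $x$;
- $I_4(x)$, those to the right of $x$.

For a branch $y$, let $h_y(x)=1$ exactly when $y\in I_1(x)\cup I_3(x)$. Let $\mathcal G$ be the class of all $h_y$. Let $\ell(x)$ be the leftmost branch through $x$. Given a nondecreasing $m:\mathbb N\to\mathbb N$ with $1\le m(i)\le i$, define
$$\mathcal D_m=\{h_{\ell(x)}\oplus\mathbb 1_A:\ x\ge1,\ A\subseteq[x,\infty),\ |A|\le m(x)+1\},\qquad \mathcal H_m=\mathcal G\cup\mathcal D_m,\tag{2}$$
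where $\oplus$ is addition modulo 2.

The class $\mathcal G$ supplies the star tree, and otherwise behaves like thresholds. Adding the countable class $\mathcal D_m$ creates no infinite VCL tree, but it limits the mass that a Bernstein distribution can place on the petals of a large star. Appendix E shows that $\mathcal H_m$ has optimal rate $R_{\lambda_m}$, where
$$\lambda_m(n)=\max_{i\le n}\frac{\mathrm{Log}\,i}{m(i)^{1-\alpha}}.\tag{3}$$

## 5. Conclusion

Under the Bernstein condition, intermediate universal rates have the same polynomial exponent as uniform rates. The logarithmic factor also behaves as conjectured when $\alpha=1$ or the VC dimension is finite. In general it ranges over a continuum, and it can decrease when concepts are added.

Two questions remain. Theorem 3 is a minimax criterion for countable domains and fixed $B$, and we do not have a combinatorial formula for the logarithmic factor of an arbitrary class. Also, the upper bound in Theorem 2 uses improper learning, and we do not know whether the continuum persists for learners whose output must lie in $\overline{\mathcal H}$.

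## A. Deferred Preliminaries

**Definition 5** (VC dimension and star number). *A class $G$ shatters a finite set if it realizes all its labelings, and $\mathrm{VC}(G)$ is the supremum of the sizes of such sets. A star of size $k$ is a labeling of $k$ distinct points, called its center. Its leaves are the $k$ labelings obtained by flipping one label. The star number $\mathfrak s(G)$ is the supremum of the sizes of stars whose center and leaves are realized by $G$.*

We have $\mathrm{VC}\le\mathfrak s$, and finiteness of either quantity is preserved by finite unions. We use two explicit bounds.

- A union of $2^b$ classes of VC dimension at most $b$ has VC dimension less than $5b$. This follows from Sauer's lemma, since $2^b(5e)^b<2^{5b}$.
- A union of $q$ classes of star number at most $b$ has star number at most $q(b+1)$. Indeed, if one class realizes $b+2$ leaves, one of them serves as a center for the other $b+1$.

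**Definition 6** (Trees). *An infinite tree for $\mathcal H$ has a finite set of points at each node and a labeling of that set on each outgoing edge. The class $\mathcal H$ must realize the labels along every finite path from the root. A node at depth $j\ge0$ carries:*

- *in a Littlestone tree, one point, with an edge for each label;*
- *in a star tree, a star of size $j+2$, with an edge for each leaf;*
- *in a VCL tree, $j+1$ points, with an edge for each labeling.*

By pruning, an infinite VCL tree yields an infinite star tree, which yields an infinite Littlestone tree.

We use two standard inequalities. Let $Q$ be a finitely supported distribution on $\mathcal X\times\{0,1\}$, let $Q_n$ be the empirical measure of $n$ draws, and let $\chi$ be a fixed $\{\pm1\}$-valued function. For a family $\mathcal C$ of subsets of $\mathcal X$, each of mass at most $v$, put $Z=\sup_{D\in\mathcal C}|(Q_n-Q)(\chi\mathbb 1_D)|$. If $\mathcal C$ has VC dimension at most $d$ and its union has mass at most $\theta v$, with $\theta\geq 1$, then (Giné & Koltchinskii, 2006, Theorem 3.1)
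$$\mathbb EZ\le C_d\left(\sqrt{\frac{v\,\mathrm{Log}\,\theta}{n}}+\frac{\mathrm{Log}\,\theta}{n}\right).\tag{4}$$
For any such family, Talagrand's concentration inequality (Bousquet, 2002) gives an absolute $c>0$ with
$$\mathbf P(Z>2\mathbb EZ+t)\le\exp\left(-cn\min\{t^2/v,\,t\}\right).\tag{5}$$

**Lemma 5.** *If $\mathcal H$ has no infinite VCL tree, then for every distribution $P$,*
$$\mathbb E_{S\sim P^n}\sup_{h\in\mathcal H}|er_S(h)-er_P(h)|\to0.$$

**Proof:** Split $P$ according to the label, and split each part into its atomic and nonatomic parts. On an atomic part, empirical measures converge in total variation.

For a nonatomic probability measure, Talagrand (1987) proved that a class of measurable sets fails the uniform law of large numbers only if there is a set $A$ of positive measure such that, for every $q$, the shattered $q$-tuples have full outer measure in $A^q$. The tuples shattered by $\mathcal H$ form an analytic set, so they would have full measure. An independent sequence drawn from $A$ would then have all its finite subsets shattered. Placing disjoint blocks of this sequence at successive depths gives an infinite VCL tree. $\square$

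## B. Proof of the Structure Theorem (Theorem 4)

For a closed class $G$, define the closed subclass
$$G'=\{g\in G:\ \kappa(G_\sigma)=\infty\text{ for every sample }\sigma\text{ consistent with }g\}.$$
We claim that
$$\sigma\in\Sigma(G')\iff\kappa(G_\sigma)=\infty.\tag{6}$$
The forward implication is the definition. Conversely, if $\sigma\notin\Sigma(G')$, each member of $G_\sigma$ lies in a version space of finite $\kappa$. Version spaces are relatively open and $G_\sigma$ is compact, so finitely many of them cover it. Hence $\kappa(G_\sigma)<\infty$.

Set $G^0=\overline{\mathcal H}$ and $G^{\xi+1}=(G^\xi)'$, and take intersections at limit ordinals. By induction, $\Sigma(G^\xi)$ is analytic for every countable $\xi$:

- $\Sigma(G^0)=\Sigma(\mathcal H)$ is the projection of a Borel set.
- The statement $\kappa(G^\xi_\sigma)\ge k$ asserts the existence of points for which finitely many extensions of $\sigma$ lie in $\Sigma(G^\xi)$. It is therefore analytic, and (6) handles successors.
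- At a limit, compactness gives $\Sigma(G^\xi)=\bigcap_{\xi'<\xi}\Sigma(G^{\xi'})$.

**The derivation ends at a countable stage.** We use the standard boundedness argument of descriptive set theory. Suppose that $G^\xi\ne\emptyset$ for all countable $\xi$.

For a linear order $\prec$ on $\mathbb N$, consider the following game. In round $j\ge0$, an opponent chooses $a_j\in\mathbb N$, with $a_j\prec a_{j-1}$ if $j>0$. A builder then presents a node of the form required at depth $j$ of a VCL tree (if $\kappa=\mathrm{VC}$) or a star tree (if $\kappa=\mathfrak s$). The opponent chooses one of its edges. A strategy of the builder is *safe* if $\mathcal H$ realizes the accumulated labels after every legal finite play.

The opponent has countably many finite histories, so the builder's strategies form a Polish space. Safety is a countable intersection of analytic conditions on the order and the strategy. Thus the set $\mathcal O$ of orders admitting a safe strategy is analytic.

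Every well-order belongs to $\mathcal O$. Write $|a|$ for the ordinal position of $a$. The builder keeps the sample accumulated after round $j$ inside $\Sigma(G^{|a_j|})$. This is possible because the preceding sample $\sigma$ lies in $\Sigma(G^{|a_j|+1})$, by our supposition for $j=0$ and by induction afterwards. By (6), $\kappa(G^{|a_j|}_\sigma)=\infty$, which provides the required node.

The set of well-orders of $\mathbb N$ is not analytic (Kechris, 1995, Section 27). Hence $\mathcal O$ contains an order with an infinite descending sequence. Fixing this sequence as the opponent's choices $a_j$ turns a safe strategy into an infinite tree, a contradiction.

**The classes.** For $\sigma\in\Sigma(\mathcal H)$, compactness gives a largest ordinal $\rho(\sigma)$ with $G^{\rho(\sigma)}_\sigma\ne\emptyset$. Put $K(\sigma)=G^{\rho(\sigma)}_\sigma$. For other samples put $K(\sigma)=\emptyset$.

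Property 1 follows from (6). For property 2, the ordinals $\rho(z_{\le b})$ are nonincreasing, so they eventually equal some $\xi$. From then on $K(z_{\le b})=G^\xi_{z_{\le b}}$, and these classes are nested and nonempty. For property 3, we have $\tau\in\Sigma(K(\sigma))$ exactly when some $\xi$ satisfies $\sigma\notin\Sigma(G^{\xi+1})$ and $\sigma\tau\in\Sigma(G^\xi)$. Similarly, $\kappa(K(\sigma))\ge k\geq 1$ exactly when some $\xi$ satisfies $\sigma\notin\Sigma(G^{\xi+1})$ and $\kappa(G^\xi_\sigma)\ge k$. Only countably many $\xi$ are involved, and analytic sets are universally measurable. $\square$

## C. Proof of the Universal Upper Bounds

Throughout this appendix, $\mathcal H$ has no infinite VCL tree and $P$ is $(B,\alpha)$-Bernstein with target $f$. Fix a Borel version of $\eta(x)=P(Y=1\mid X=x)$.

### C.1. Reduction to Finite Distributions

An *$n$-model* of $P$ is a finitely supported distribution $Q$ with conditional label probabilities $\eta$ such that
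$$|d_Q(h)-d_P(h)|\le1/n,\qquad|\Delta_Q(h)-\Delta_P(h)|\le1/n\qquad\text{for all }h\in\mathcal H.$$
Each $g\in\overline{\mathcal H}$ agrees with a member of $\mathcal H$ on the support of $Q$. This is where we use that our classes are total. It follows that for all $g\in\overline{\mathcal H}$ and $r\ge1/n$,
$$\Delta_Q(g)\ge-1/n,\qquad\text{and}\qquad\Delta_Q(g)\le r\ \Longrightarrow\ d_Q(g)\le3Br^\alpha.\tag{7}$$

**Lemma 6.** *For all $n,q$ and every bounded universally measurable function $\Phi$ of $q$ examples, $\mathbb E_{P^q}\Phi\le\sup_Q\mathbb E_{Q^q}\Phi$, where $Q$ ranges over the $n$-models.*

**Proof:** Draw $M$ independent examples from $P$. Let $Q_M$ have the empirical marginal of their points and conditional probabilities $\eta$. Apply Lemma 5 to the law of $(X,f(X))$ and to $P$, in the latter case averaging over the labels with Jensen's inequality. This shows that $Q_M$ is an $n$-model with probability tending to one.

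Now draw $q$ examples from $Q_M$ by choosing indices in $[M]$ and fresh labels. The indices are distinct with probability tending to one, and conditionally on that event the examples have law $P^q$. Let $M\to\infty$. $\square$

### C.2. Selecting a Class

Say that $K$ *captures* $P$ if, for every $q$, it almost surely realizes $q$ independent points from $P$ labeled by $f$.

**Lemma 7.** *Fix the unlabeled sequence defining a list, and suppose that $K_{b_0}$ is its first class capturing $P$. Then a run of Part I selects $\hat b=b_0$ with probability tending to one as $s\to\infty$.*

**Proof:** Let $T$ be the $s$ labeled examples of the run. Almost surely $e_{b_0}\le er_T(f)$.

If $T$ is drawn from an $s$-model, (7) and the Vapnik–Chervonenkis inequality give, for large $s$,
$$\mathbf P\left(e_b<er_T(f)-s^{-1/4}\right)\le C(2s+1)^{5b}e^{-c\sqrt s}$$
with absolute constants. By Lemma 6 the same holds under $P$. The sum over $b\le s^{1/4}$ tends to zero, so $b_0$ passes the test with probability tending to one.

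Fix $b<b_0$. There are $q$ and $\delta>0$ such that $K_b$ fails, with probability $\delta$, to realize $q$ random points labeled by $f$. Split $T$ into blocks of length $q$. By the law of large numbers, with probability tending to one, every $g\in K_b$ has $d_T(g)\ge\delta/(2q)$. Each such $g$ agrees on $T$ with some $h\in\mathcal H$. By Lemma 5 and Definition 1, with probability tending to one, all these $h$ satisfy
$$d_P(h)\ge\frac\delta{3q},\qquad\Delta_P(h)\ge c_b:=\left(\frac{\delta}{3qB}\right)^{1/\alpha},\qquad\Delta_T(h)\ge c_b/2.$$
Thus $e_b\ge e_{b_0}+c_b/2$, and $b$ fails the test for large $s$. A union bound over $b<b_0$ completes the proof. $\square$

### C.3. Excess Error of the Algorithm

For $K\subseteq\overline{\mathcal H}$, an $n$-model $Q$, and $S\sim Q^n$, define
$$Z_S(r)=\sup\{|\Delta_S(g)-\Delta_Q(g)|:\ g\in K,\ \Delta_Q(g)\le r\},$$
with $\sup\emptyset=0$. This is a supremum of the kind in (4) and (5). The sets are $\{g\ne f\}$, we may take $v=3Br^\alpha$ for $r\ge 1/n$, and $\chi(x,y)=1$ exactly when $y=f(x)$.

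We consider classes for which there is a constant $A\geq 1$ such that
$$\mathbb EZ_S(r)\le A\left(\sqrt{\frac{r^\alpha\lambda(n)}n}+R_\lambda(n)\right)\quad\text{for all }n,\text{ all }n\text{-models }Q,\text{ and all }r\ge1/n.\tag{8}$$
For independent samples $S,S'$ of size $n$, put
$$W(K)=\sup\{\Delta_{S'}(g):\ g\in K\cup\{f\},\ \Delta_S(g)\le0\}\ge0.$$

**Lemma 8.** *If (8) holds, then $\mathbb E_{P^{2n}}W(K)\le CR_\lambda(n)$, where $C$ depends only on $A$ and $B$.*

**Proof:** By Lemma 6 we may draw both samples from an $n$-model $Q$. Write $R=R_\lambda(n)\ge1/n$. For $r\ge R$, the right side of (8) is at most $2A\sqrt{rR}$. Hence $\mathbb EZ_S(r_j)\le r_j/16$ for $r_j=2^j(32A)^2R$, $j\ge0$.

If $r_j\le8$, then (5) and $nR^{2-\alpha}\ge1$ give
$$\mathbf P(Z_S(r_j)>r_j/4)\le\exp(-c'nr_j^{2-\alpha})\le\exp(-c'2^j),$$
where $c'>0$ depends only on $B$. If $r_j>8$, the event is impossible.

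Let $J$ be the least index such that $\max\{Z_S(r_j),Z_{S'}(r_j)\}\le r_j/4$ for all $j\ge J$. The last display bounds $\mathbb E2^J$ by a constant. If $r_{j-1}<\Delta_Q(g)\le r_j$ with $j>J$, then $\Delta_S(g)>r_j/2-r_j/4>0$. So every $g$ in the definition of $W(K)$ has $\Delta_Q(g)\le r_J$, and therefore $W(K)\le5r_J/4$. $\square$

**Lemma 9.** *Suppose that almost surely some class in the list captures $P$. Suppose also that each $K_b$ satisfies (8), with $A$ depending only on $b$ and $P$. Then Algorithm 1 has $\mathcal E(N,P)\le C_PR_\lambda(N)$.*

**Proof:** Choose $b^*$ so that the first capturing index $b_0$ is at most $b^*$ with probability at least $0.9$. Call a run *good* if $\hat b=b_0\le b^*$. By Lemma 7 and bounded convergence, a run is good with probability at least $0.8$ for large $s$. By Hoeffding's inequality, at least $3s/4$ runs are good except with probability $e^{-cs}$.

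Let $S'$ consist of the last $n-1$ points and the test point, with their labels. The labeling $\hat g$ depends on $S'$ only through its set of points. By exchangeability, $\mathcal E(N,P)=\mathbb E\Delta_{S'}(\hat g)$.

When at least $3s/4$ runs are good, $f$ is almost surely admissible, so $\Delta_S(\hat g)\le0$. Moreover, more than $s/4$ good runs give a class that realizes $\hat g$. Hence
$$\Delta_{S'}(\hat g)\le\frac4s\sum_{i\text{ good}}W(\hat K^i).$$
The runs are independent of $S$ and $S'$, so Lemma 8 gives $\mathcal E(N,P)\le CR_\lambda(n)+e^{-cs}$ for large $N$. This is $O(R_\lambda(N))$. $\square$

**Proof of the upper bounds in Theorem 1:** Use the list (1), with $\kappa=\mathfrak s$ in item 3 and $\kappa=\mathrm{VC}$ in item 4. By Appendix A, $\mathrm{VC}(K_b)\le5b$.

Since $\inf_hd_P(h)=0$, the class $\mathcal H$ almost surely realizes all prefixes of the sequence $z_i=(U_i,f(U_i))$. If $K(z_{\le b})$ does not capture $P$, then almost surely it fails to realize some later block of this sequence. By Theorem 4, therefore, almost surely $K(z_{\le b})$ captures $P$ and has $\kappa\le b$ for all large $b$. For those $b$, the class $K_b$ captures $P$.

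For item 4, apply (4) with $v=3Br^\alpha\ge1/n$ and $\theta=n$. This gives (8) with $\lambda=\mathrm{Log}$.

For item 3 we use an argument of Hanneke & Yang (2015). Restrict the sets $\{g\ne f\}$ occurring in $Z_S(r)$ to the support of $Q$, and take a minimal subfamily with the same union. Each member has a point that lies in no other member, and these points form a star centered at $f$. So the union has mass at most $\mathfrak s(K_b\cup\{f\})\,v$. This star number is bounded in terms of $b$, and (4) gives (8) with $\lambda=1$.

Lemma 9 now proves both bounds. $\square$

## D. Proof of the Universal Lower Bounds

A *component* consists of a labeling $\tau$ of a finite nonempty set $F$ and a measure $Q$ on $F\times\{0,1\}$ of mass at most one, subject to two conditions:

- $w(x):=Q(x,\tau(x))-Q(x,1-\tau(x))>0$ for all $x\in F$.
- Every $h\in\mathcal H$ has $Q(h(X)\ne\tau(X))\le4L(h)^\alpha$, where $L(h)=\sum_{x\in F:\,h(x)\ne\tau(x)}w(x)$.

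A finite family of components of common mass $p$ is *$(n,\varepsilon)$-hard* if the following holds. For every learner and every finitely supported measure $\mu$ of mass $1-p$, some member of the family has $\mathbb E_{(\mu+Q)^n}L(\hat h_n)\ge\varepsilon$.

**Lemma 10.** *Let $\emptyset\ne\mathcal L\subseteq\Sigma(\mathcal H)$, and let $R$ be a positive function. Suppose that for every $\sigma\in\mathcal L$ and $\delta>0$ there are $n\ge1/\delta$ and an $(n,R(n))$-hard family of mass at most $\delta$, all of whose labelings satisfy $\sigma\tau\in\mathcal L$. Then every learner has a $(5,\alpha)$-Bernstein $P$, with Bayes-optimal target, such that $\mathcal E(n,P)\ge R(n)/2$ infinitely often.*

**Proof:** By the hypothesis, $\mathcal L$ contains a nonempty sample $\sigma_0$. Let $P_0$ be the point mass at one of its examples, and set $\delta_1=1/4$.

At step $j\ge1$, apply the hypothesis to $\sigma_{j-1}$ and $\delta_j$. This gives $n_j$ and a family of mass $p_j$. Choose the member $(\tau_j,Q_j)$ supplied by hardness for $\mu=P_{j-1}-p_jP_0$, with functions $w_j$ and $L_j$. Set
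$$P_j=\mu+Q_j,\qquad\sigma_j=\sigma_{j-1}\tau_j,\qquad\delta_{j+1}=\tfrac12\min\left\{\delta_j,\ \min_xw_j(x),\ \frac{R(n_j)}{2n_j}\right\}.$$
Since $\sum_{j\geq1}p_j\le1/2$, these are probability measures. They converge to $P=p_0P_0+\sum_jQ_j$ with $p_0\ge1/2$.

Let $f$ extend all the $\sigma_j$, and be zero elsewhere. It is a Bayes classifier for $P$. Each $\sigma_j$ is realized by $\mathcal H$, so $\inf_hd_P(h)=0$. For every classifier $h$,
$$\Delta_P(h)=p_0\,er_{P_0}(h)+\sum_jL_j(h).$$

Let $h\in\mathcal H$ with $d_P(h)>0$. If $h$ errs on $P_0$, then $d_P(h)\le1\le2\Delta_P(h)$. Otherwise, let $j$ be the first index with $L_j(h)>0$. Since $\sum_{i>j}p_i\le2\delta_{j+1}\le L_j(h)$,
$$d_P(h)\le4L_j(h)^\alpha+L_j(h)\le5\Delta_P(h)^\alpha.$$
So $P$ is $(5,\alpha)$-Bernstein.

Finally, $P^{n_j}$ and $P_j^{n_j}$ are within total variation distance $n_j\sum_{i>j}p_i\le R(n_j)/2$. As $0\le L_j\le1$ and $L_j\le\Delta_P$, we get $\mathcal E(n_j,P)\ge R(n_j)/2$ for every $j$. $\square$

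**Lemma 11.**

(a) *For every point $x$ and $\delta>0$, the two labels of $x$ are the labelings of an $(n,R_1(n)/48)$-hard family of mass at most $\delta$, for some $n\ge1/\delta$.*

(b) *Consider a guarded star of size $k\ge16$ and spread at most $m$, where $1\le m\le k$. Its leaves are the labelings of an $(n,\varepsilon)$-hard family of mass $2/k$, where*
$$k\le n\le k^{4/\alpha},\qquad\varepsilon=\frac1{48}\left(\frac{\log k}{m^{1-\alpha}n}\right)^{1/(2-\alpha)}.$$

**Proof:** Suppose that a point has mass $\zeta$, and its preferred label has conditional probability $(1+\gamma)/2$ with $\gamma\le1/2$. Reversing the preferred label gives Kullback–Leibler divergence
$$\zeta\gamma\log\frac{1+\gamma}{1-\gamma}\le3\zeta\gamma^2.$$
By the log-sum inequality, adding a common measure $\mu$ does not increase this bound.

(a) Give $x$ a small mass $\zeta$, and take $\gamma=\frac12\zeta^{(1-\alpha)/\alpha}$ and $n=\lfloor1/(6\zeta\gamma^2)\rfloor$. Then $\zeta\le2(\zeta\gamma)^\alpha$, so both choices of preferred label give components. By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. One of the components therefore has $\mathbb EL(\hat h_n)\ge\zeta\gamma/4$. Since $n(\zeta\gamma)^{2-\alpha}\ge1/12$, this is at least $R_1(n)/48$.

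(b) Set
$$\zeta=k^{-2},\qquad\gamma=\tfrac12(m\zeta)^{(1-\alpha)/\alpha},\qquad n=\left\lfloor\frac{\log k}{12\zeta\gamma^2}\right\rfloor.$$
Then $k\le n\le k^{4/\alpha}$. Let $Q_i$ give each of the $2k$ points mass $\zeta$. Guards have their labels without noise, and each petal has its label in the $i$-th leaf with probability $(1+\gamma)/2$.

Suppose that $h\in\mathcal H$ differs from the $i$-th leaf on $a$ petals and $b$ guards. Then $L_i(h)=\zeta(\gamma a+b)$ and $a\le m+1+b\le2m+b$. With $a'=\min\{a,2m\}$,
$$\zeta(a+b)\le\zeta a'+2\zeta b\le(\zeta\gamma a')^\alpha(2m\zeta)^{1-\alpha}\gamma^{-\alpha}+2L_i(h)\le4L_i(h)^\alpha.$$
So each $Q_i$ is a component.

Each sample law has divergence at most $3n\zeta\gamma^2\le\frac14\log k$ from the law in which no petal is flipped. For $i\ne i'$, every classifier has $L_i(h)+L_{i'}(h)\ge2\zeta\gamma$, so at most one index has $L_i(h)<\zeta\gamma$. By Fano's inequality, for a uniform index $i$ we have $L_i(\hat h_n)\ge\zeta\gamma$ with probability at least $1-\frac14-\frac{\log2}{\log k}\ge\frac12$. Some component thus has $\mathbb EL_i(\hat h_n)\ge\zeta\gamma/2$. Finally, $n(\zeta\gamma)^{2-\alpha}\ge\log k/(24m^{1-\alpha})$, so $\zeta\gamma/2\ge\varepsilon$. $\square$

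The next lemma adapts the alternation argument for indiscernible sequences from model theory (see Simon, 2015).

**Lemma 12.** *Let $\mathrm{VC}(\mathcal H)=d<\infty$. For every $k$, every sufficiently large star contains a guarded star of size $k$ and spread at most $d$.*

**Proof:** Order the points of the star. Color each increasing $(d+1)$-tuple by a pattern of flips in $\{0,1\}^{d+1}$ that no member of $\mathcal H$ produces on it. By Ramsey's theorem, there are $2k$ points whose tuples all have the same color $\pi$. Divide them into consecutive pairs, each consisting of a petal and a guard.

If $h$ flips at least $d+1$ more petals than guards, there are $d+1$ pairs in which it flips the petal and not the guard. From the $j$-th of these pairs take the petal if $\pi_j=1$, and the guard otherwise. Then $h$ produces $\pi$ on the resulting tuple, a contradiction. $\square$

**Proof of the lower bounds in Theorem 1:** If $\mathcal H$ has an infinite Littlestone tree, let $\mathcal L$ consist of the samples along its finite paths. Lemmas 10 and 11(a) show that $\mathcal H$ is not learnable faster than $R_1$.

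If $\mathcal H$ has an infinite star tree, let $\mathcal L$ consist of the samples $\sigma$ for which $\mathcal H_\sigma$ has one. For $\sigma\in\mathcal L$, deep nodes of such a tree give arbitrarily large stars all of whose leaves $\tau$ satisfy $\sigma\tau\in\mathcal L$. The same then holds for any guarded star inside them.

For any $k\ge16$, apply Lemma 11(b) with $m=k$ if $\alpha=1$. If instead $\mathrm{VC}(\mathcal H)=d<\infty$, take $k\geq d$ and use Lemma 12 with $m=d$. In both cases $m^{1-\alpha}$ is constant, and $\log k\ge\frac\alpha4\log n$. So Lemma 10 applies with a constant multiple of $R_{\mathrm{Log}}$. $\square$

## E. Proof of Theorem 2

We show that the class $\mathcal H_m$ of (2) has optimal rate $R_\lambda$ with $\lambda=\lambda_m$ as in (3). The restriction on $A$ in (2) is modeled on the sets of Schreier (1930).

On a countable domain we may take the target $f$ to lie in $\overline{\mathcal H}$, by passing to a pointwise convergent subsequence of concepts with $d_P(h)\to0$. We also set $\eta=f$ at points of mass zero. The following device is due to Hanneke & Moran (2026).

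**Lemma 13.** *Let $\mathcal X$ be countable. Every learner can be modified so that its excess error at size $n$ is at most its original excess error at size $\lfloor n/2\rfloor$ plus $e^{-c\sqrt n}$, and is eventually negative whenever the target is not Bayes-optimal.*

**Proof:** On half of the data, train the given learner and the rule that predicts the majority label seen at each point. The latter is Bayes-consistent on a countable domain. Use it if its error on the other half is smaller by more than $n^{-1/4}$.

By Hoeffding's inequality, the probability of using it when it is worse is at most $e^{-c\sqrt n}$. The same bound holds for the probability of rejecting it when it is better by $2n^{-1/4}$. The first fact gives the stated inequality. The second shows that the expected error tends to the Bayes error. $\square$

### E.1. Structure of the Class

For branches $y<y'$, let $\langle y,y'\rangle$ be the first node of $y'$ that is not on $y$. It is the only point $x$ with $y\in I_2(x)$ and $y'\in I_3(x)$.

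Suppose that $y\le y'\le y''$ and $h_y(x)=h_{y''}(x)\ne h_{y'}(x)$. The three branches must then lie in $I_1(x),I_2(x),I_3(x)$ or in $I_2(x),I_3(x),I_4(x)$, respectively. Hence
$$x\in\{\langle y,y'\rangle,\ \langle y',y''\rangle\}.\tag{9}$$

As $y$ increases, $h_y(x)$ changes at most three times. So $\mathcal G$ gives at most $3q+1$ labelings of $q$ points, and $\mathrm{VC}(\overline{\mathcal G})\le3$.

Consider a convergent sequence of concepts $h_{\ell(x)}\oplus\mathbb 1_A\in\mathcal D_m$. If $x\to\infty$, the limit lies in $\overline{\mathcal G}$. Otherwise $x$ is constant along a subsequence, and the limit lies in $\mathcal D_m$. Thus $\overline{\mathcal H_m}=\overline{\mathcal G}\cup\mathcal D_m$. Let $K_1=\overline{\mathcal G}$, and let $K_2,K_3,\dots$ be the singletons of the countable class $\mathcal D_m$. This is a list covering $\overline{\mathcal H_m}$.

There is no infinite VCL tree. In such a tree we could follow a path that, for each $b$, takes at some sufficiently large node a labeling not realized by $K_b$. By compactness, some member of $\overline{\mathcal H_m}$ would agree with the whole path, although it lies in no $K_b$.

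There is an infinite star tree. Any finite set of children of a node, labeled zero, is a star. The leaf that flips the child $c$ is realized by every branch through $c$, and the construction continues below $c$.

### E.2. Lower Bound

If $\lambda$ is bounded, Theorem 1 gives the lower bound. Otherwise there are arbitrarily large $i$ with $\lambda(i)=\log i/m(i)^{1-\alpha}$.

Let $\mathcal L$ consist of the samples $\sigma$ for which there is a node $u$ such that $\sigma$ agrees with $h_y$ for every branch $y$ through $u$. Given $\sigma$ and $u$, choose a large $i$ as above, with $k=\lfloor i/2^{u+2}\rfloor\ge\sqrt i$. Label the first $2k$ children of $u$ zero, and divide them into $k$ petals and $k$ guards. All these points are at most $i$, and every leaf $\tau$ has $\sigma\tau\in\mathcal L$.

A concept in $\mathcal G$ flips either all $2k$ points or at most one. For a concept $h_{\ell(x)}\oplus\mathbb 1_A$, the set $A$ can meet these points only if $x\le i$, in which case $|A|\le m(i)+1$. So the spread is at most $m'=\min\{k,3m(i)\}$.

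Lemma 11(b) gives a hard family with $k\le n\le i^{4/\alpha}$. Since $m$ is nondecreasing, $\lambda(n)\le\frac4\alpha\lambda(i)$. Therefore
$$\frac{\log k}{(m')^{1-\alpha}}\ge\frac{\lambda(i)}6\ge\frac{\alpha\lambda(n)}{24},$$
and Lemma 10 applies with a constant multiple of $R_\lambda$.

### E.3. Upper Bound

Run Algorithm 1 with the list of Section E.1, and apply Lemma 13. We may then assume that $f$ is a Bayes classifier. Some class in the list contains $f$ and hence captures $P$. Singleton classes satisfy (8) by (7) and a variance bound. By Lemma 9, it remains to prove (8) for $K_1=\overline{\mathcal G}$.

Fix an $n$-model $Q$ and $r\ge1/n$. Since $f$ is Bayes-optimal,
$$\Delta_Q(g)=\sum_{x:\,g(x)\ne f(x)}w(x),\qquad w(x)=Q(X=x)\,|2\eta(x)-1|\ge0.$$
Choose a finite set $\mathcal Y$ of branches whose concepts give exactly the restrictions of $\{g\in K_1:\Delta_Q(g)\le r\}$ to the support of $Q$. If $\mathcal Y$ is empty there is nothing to prove. Otherwise let $y^-$ and $y^+$ be its least and greatest elements, and put
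$$E=\{h_{y^-}\ne f\}\cup\{h_{y^+}\ne f\}.$$
By (7), $E$ has mass at most $6Br^\alpha$.

Let $V$ be the set of support points outside $E$ at which some $h_y$ with $y\in\mathcal Y$ differs from $f$. By (9):

- each such $h_y$ differs from $f$ at no more than two points of $V$;
- each $x\in V$ equals $\langle y_1,y_2\rangle$ for some $y_1<y_2$ in $\mathcal Y$.

Also $w(x)\le r$ for all $x\in V$. Enumerate $V$ as $x_1,x_2,\dots$ with masses $p_1\ge p_2\ge\cdots$. By (7), $p_1\le3Br^\alpha$. We claim that
$$p_{2i}\le9Br^\alpha m(i)^{\alpha-1}\qquad\text{whenever }2i\le|V|.\tag{10}$$

At least $i$ of the points $x_1,\dots,x_{2i}$ are larger than $i$. Let $A'$ consist of $m(i)$ of those, and let $x=\min A'=\langle y_1,y_2\rangle$. Then $y_1<\ell(x)\le y_2$. By (9), $h_{\ell(x)}$ agrees with $h_{y_1}$ or $h_{y_2}$ at every point, except possibly at $x$ and at one descendant $x'$ of $x$.

Modify $h_{\ell(x)}$ so that it equals $1-f$ on $A'$, and equals $f$ at $x'$ if $x'\notin A'$. This changes at most $m(i)+1\le m(x)+1$ points, all in $[x,\infty)$. So the resulting concept $g$ belongs to $\mathcal D_m$. Moreover,
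$$A'\subseteq\{g\ne f\}\subseteq A'\cup\{h_{y_1}\ne f\}\cup\{h_{y_2}\ne f\}.$$
Hence $\Delta_Q(g)\le(m(i)+2)r\le3m(i)r$, while $d_Q(g)\ge m(i)p_{2i}$. Now (7) gives (10).

From (3) and (10), $p_j\,\mathrm{Log}\,j\le CBr^\alpha\lambda(n)$ for all $j\le n$. Let $\xi_j=(Q_n-Q)(\chi\mathbb 1_{\{x_j\}})$. Apply Bernstein's inequality to $\xi_j$ with failure probability $e^{-t}/j^2$, take a union bound, and integrate over $t$. This gives
$$\mathbb E\max_{j\le n}|\xi_j|\le C\left(\max_{j\le n}\sqrt{\frac{p_j\,\mathrm{Log}\,j}n}+\frac{\mathrm{Log}\,n}n\right)\le C'\left(\sqrt{\frac{Br^\alpha\lambda(n)}n}+\frac{\mathrm{Log}\,n}n\right).$$
For $j>n$ we have $p_j\le1/n$. So (4), with $v=1/n$ and $\theta=n$, gives $\mathbb E\max_{j>n}|\xi_j|\le C\,\mathrm{Log}(n)/n$.

Split each set $\{h_y\ne f\}$ into its part in $E$ and at most two points of $V$. By (4) with $\theta=1$, the parts in $E$ contribute at most $C(\sqrt{Br^\alpha/n}+1/n)$ to $\mathbb EZ_S(r)$. The points of $V$ contribute at most $2\,\mathbb E\max_j|\xi_j|$. Since $\alpha<1$, we have $\mathrm{Log}(n)/n=O(R_\lambda(n))$, and (8) follows.

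### E.4. Prescribing the Rate

Given $\lambda$ as in Theorem 2, take
$$m(i)=\min\left\{i,\ \left\lceil(\mathrm{Log}(i)/\lambda(i))^{1/(1-\alpha)}\right\rceil\right\}.$$
This function is nondecreasing, and the second term is the smaller one for large $i$. Hence $\lambda_m=\Theta(\lambda)$. For $\lambda=\mathrm{Log}^\theta$, decreasing $\theta$ increases $m$ and so enlarges $\mathcal H_m$. $\square$

## F. Proof of Theorem 3

**A decomposition gives a learner.** Apply Theorem 4 to an enumeration of $\mathcal X$ labeled by $g\in\overline{\mathcal H}$. Since the classes $K(\sigma)$ are closed, one of them contains $g$. So countably many closed VC classes cover $\overline{\mathcal H}$.

Intersect them with the classes of the given decomposition. After inserting empty classes where necessary, we obtain a list of closed classes of uniform rate $R$ that covers $\overline{\mathcal H}$. Run Part I of Algorithm 1, take the most frequently selected index, and apply the learner of that class to the remaining data.

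By Lemma 13 we may assume that the target $f$ is Bayes-optimal. By Lemma 7 and Hoeffding's inequality, for large $n$ the first capturing class is selected except with probability $e^{-c\sqrt n}$. That class is closed, so it contains a concept equal to $f$ on the support of $P$, and its uniform bound applies. The assumptions on $R$ imply that it decreases at most polynomially. The excess error is therefore $O(R(n))$.

**A learner gives a decomposition.** We argue as in the uniform boundedness principle. Let $K\subseteq\overline{\mathcal H}$ be closed and nonempty. Equip distributions with the total variation metric. Since $\mathcal X$ is countable, $\mathcal P(K)$ is a closed subset of a complete metric space. It is nonempty, because it contains the noiseless distributions. For fixed $f$ it is convex in $P$, because $u\mapsto(u/B)^{1/\alpha}$ is convex.

We first show that pairs with finitely supported $P$ are dense in $\mathcal P(K)$. Given $(f,P)$, condition $P$ on a large finite set of points to obtain $P'$. Then replace the label by $f(X)$ with probability $t>0$ to obtain $P''$. The classifier $f$ remains Bayes-optimal.

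For $h\in\mathcal H$, put $d=d_{P'}(h)$ and $u=(d/B)^{1/\alpha}\le d/B$. We have $\Delta_{P'}(h)\ge u-\min\{u,\delta\}$, where $\delta$ is independent of $h$ and tends to zero as the finite set grows. Since $\min\{u,\delta\}\le u^\alpha\delta^{1-\alpha}$,
$$\Delta_{P''}(h)=(1-t)\Delta_{P'}(h)+td\ \ge\ u+td(1-1/B)-\delta^{1-\alpha}d/B.$$
For small $\delta$ this is at least $u$, so $(f,P'')\in\mathcal P(K)$. As $t$ was arbitrary, density follows.

For the given learner, the sets
$$F_C=\{(f,P)\in\mathcal P(K):\ \mathcal E(n,P)\le CR(n)\text{ for all }n\},\qquad C\in\mathbb N,$$
are closed and cover $\mathcal P(K)$. By the Baire category theorem, some $F_C$ contains a neighborhood of a pair $(f_0,P_0)$, and we may take $P_0$ finitely supported. Choose $p\in(0,1)$ and a sample $\sigma$, labeled by $f_0$ and covering the support of $P_0$, so that $F_C$ contains every pair in $\mathcal P(K_\sigma)$ whose distribution is within distance $p$ of $P_0$.

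Let $(f,P)\in\mathcal P(K_\sigma)$ and $\tilde P=(1-p)P_0+pP$. By convexity, $(f,\tilde P)\in F_C$. A sample from $P$ can be used to simulate a sample from $\tilde P$, and $\Delta_{\tilde P}\ge p\Delta_P$ because $f$ is Bayes-optimal for $P_0$. The resulting learner has excess error at most $CR(n)/p$ throughout $\mathcal P(K_\sigma)$. Thus every nonempty closed $K$ has a nonempty version space of uniform rate $R$.

Finally, let $O$ be the union of all version spaces $\overline{\mathcal H}_\sigma$ that can be covered by countably many closed classes of uniform rate $R$. There are countably many samples, so $O$ has such a cover too. If the closed class $K=\overline{\mathcal H}\setminus O$ were nonempty, some nonempty $K_\sigma$ would have uniform rate $R$. Then $\overline{\mathcal H}_\sigma\subseteq K_\sigma\cup O$ would have such a cover and would lie in $O$, contradicting $K_\sigma\ne\emptyset$. Hence $O=\overline{\mathcal H}$. $\square$
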